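# Non-Clifford Contractive Unitaries and the Cost of Random Readout

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows predict Pauli strings that act nontrivially on all of $k$ qubits with sample complexity $\sim1.8^k$ when a contractive unitary is placed between two layers of random single-qubit Clifford gates. Without the second layer, $\sim1.5^k$ is possible. In this work, we ask what each rotation in that layer costs. We keep the first layer, allow any ancilla-free middle unitary, and randomize only $r$ of the $k$ readout bases. For the best Clifford unitary, each random readout costs a factor $6/5$. We show that non-Clifford unitaries can share this cost among readouts: up to constant factors, the optimal shadow norm over all unitaries is $1.5^k\exp[\Theta(r/\log(2k/r))]$. The upper bound comes from a coherent Hamming decoder, and the lower bound from a sampling inequality for quantum states of low entropy. The advantage over every Clifford unitary is exponential in $k$ at each fixed fraction $0<r/k<1$. For qudits of any odd prime dimension, we also obtain an exponential advantage at $r=k$. Whether qubits admit one at $r=k$ remains open.

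---

Classical shadow tomography predicts many properties of a quantum state from one collection of randomized measurements [1]. A basic benchmark is the family of size-$k$ Pauli strings, which have no identity factor on a given set of $k$ qubits. Random Pauli measurements need $\sim3^k$ samples for these strings, and global random Clifford measurements need $\sim2^k$. Wu *et al.* [2] reduced the cost to $\sim2\times1.8^k$ with a deterministic *contractive unitary* between two random local layers. Nie *et al.* [3] proved that the base $1.8$ is optimal among Clifford unitaries and found the exact Clifford optimum. They certified that no unitary does better for $k\le7$, and conjectured this for every $k$. Without the second layer, locally scrambled GHZ measurements achieve $\sim1.5^k$ [4], the best base for any single-copy protocol [5].

The second layer therefore costs a factor $1.2^k$, which suggests a price of $6/5$ per rotation. To test this interpretation, we consider the circuit

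$$
U=\Big(\prod_{i\in R}u_{2,i}\Big)\,U_{\rm g}\,\Big(\prod_{j=1}^k u_{1,j}\Big),\qquad |R|=r,\quad 1\le r\le k, \tag{1}
$$

followed by a computational-basis measurement of all $k$ qubits. The $u$'s are independent uniform single-qubit Clifford gates, and $U_{\rm g}$ is any unitary on the $k$ qubits. We call the readouts in $R$ *random* and the others *fixed*. A random readout models a detector whose basis is recorded but is not ours to choose. The location of $R$ is irrelevant, since $U_{\rm g}$ can permute qubits.

The sample complexity is governed by the shadow norm $\Vert O\Vert^2$, the second moment of the single-shot prediction. Let $\xi=|\xi\rangle\langle\xi|$ be a random product state, with a uniform stabilizer state on each site of $R$ and a uniform computational basis state elsewhere. Let $\mathcal Q$ be the orthogonal projection of operators onto the span of the size-$k$ strings. Every size-$k$ string $O$ has

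$$
\Vert O\Vert^2=\frac{1.5^k}{\phi},\qquad 
\phi=\mathbb E\,\big\Vert\mathcal Q(U_{\rm g}^\dagger\xi U_{\rm g})\big\Vert_2^2\le1, \tag{2}
$$

where $\Vert\cdot\Vert_2$ is the Hilbert–Schmidt norm. Thus $\phi$ is the fraction of a snapshot that lies on the target strings. Our main result, Eq. (9), determines the order of $\log(1/\phi)$ for the best unitary, up to an additive constant. All proofs are completed in the Supplementary Material.

**Clifford Unitaries.** We first put operator contraction in a form that can be generalized. Take one qubit of $R$ as a control, and set

$$
U_{\rm g}^\dagger=|0\rangle\langle0|\otimes A+|1\rangle\langle1|\otimes B .
$$

Keeping only the off-diagonal blocks of the snapshot gives

$$
\phi\ge\tfrac13\,\phi(A,B),\qquad \phi(A,B)=\mathbb E\,\Vert\mathcal Q(A\xi B^\dagger)\Vert_2^2 . \tag{3}
$$

The score $\phi(A,B)$ is multiplicative under tensor products, so the pair $(A,B)$ can be designed block by block.

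The simplest block is one qubit with $(A,B)=(I,X)$. Its score is $1-\frac12\mathbb E\langle\xi|X|\xi\rangle^2$, which equals $1$ for a fixed readout and $5/6$ for a random one. This is the mechanism of Ref. [2] in a different form. Extending the counting argument of Ref. [3] to fixed readouts shows that Clifford unitaries can improve only its prefactor:

$$
1.5^k\times1.2^r\ \le\ \min_{U_{\rm g}\ \text{Clifford}}\Vert O\Vert^2\ \le\ 2.5\times1.5^k\times1.2^r. \tag{4}
$$

Within the Clifford group, the price is indeed $6/5$ per random readout, however many fixed readouts are available.

**Decoding Unitary.** A random readout superposes bit strings in the measured state. In the block above, each random readout moves its own physical qubit and causes its own loss. The remedy is to let many random readouts jointly specify the position of a *single* flipped qubit.

Consider $n=2^\ell-1$ qubits labelled by the nonzero vectors $y\in\mathbb F_2^\ell$. Let $e_y$ be the bit string with a single $1$ at site $y$, and put $e_0=0$. The syndrome of a bit string $x$ is $\sum_y x_y\,y$, and the strings of zero syndrome form the Hamming code. Every string is uniquely $v+e_y$, where $v$ is a codeword and $y$ is its syndrome. Enumerating the codewords as $v(z)$ with $z\in\mathbb F_2^{n-\ell}$, we define

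$$
A|y,z\rangle=|v(z)+e_y\rangle,\qquad B=X^{\otimes n}A. \tag{5}
$$

Thus $A^\dagger$ is a reversible Hamming decoder. We send the $\ell$ syndrome qubits to random readouts and the decoded message to fixed readouts. The idea of replacing coordinates by a nearest codeword comes from Bogdanov and Mossel [7], who used it to extract common random bits from correlated sources.

Two syndromes $y,y'$ give strings that differ on at most two sites, and each such site costs a factor $1/2$ under $\mathcal Q$. The block score is therefore at least $1/4$ for every $\ell$. Its exact value is

$$
\phi_\ell=\frac14+\frac34\Big(\frac23\Big)^{\ell}+\frac12\big(2^{-\ell}-3^{-\ell}\big). \tag{6}
$$

At $\ell=1$ we recover $5/6$. At $\ell=7$ we find $\phi_7\approx0.2976$, which exceeds $(5/6)^7\approx0.2791$ by more than six percent. This block has 7 random and 120 fixed readouts. Using as many copies as fit, with one-qubit blocks elsewhere, gives

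$$
\Vert O\Vert^2\le 2.5\times1.06^{-g}\times1.5^k\times1.2^r,\qquad 
g=\min\Big\{\Big\lfloor\frac{r-1}{7}\Big\rfloor,\Big\lfloor\frac{k-r}{120}\Big\rfloor\Big\}. \tag{7}
$$

Comparison with Eq. (4) shows an exponential advantage over all Clifford unitaries whenever $r/k$ tends to a limit in $(0,1)$.

When random readouts are sparse, larger blocks fit. Define

$$
L=\log_2(2k/r)\ge1. \tag{8}
$$

After reserving the control, divide the other $r-1$ random readouts into $\lceil(r-1)/\lfloor L\rfloor\rceil$ groups, each of size at most $\lfloor L\rfloor$. A group of size $\ell$ occupies $2^\ell-1\le\ell\,2^{\ell-1}\le\ell k/r$ qubits. The control and all blocks therefore occupy at most $1+(r-1)k/r\le k$ qubits. Each group has score at least $1/4$, and each leftover qubit has a fixed readout and score $1$. Hence $1/\phi\le12\times4^{r/\lfloor L\rfloor}$.

**Optimality among All Unitaries.** The logarithmic saving in the exponent is the most that any unitary can achieve. Our main result is that, for all $1\le r\le k$,

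$$
\boxed{\ \frac12\exp\Big(\frac{r}{12000\,L}\Big)\ \le\ \min_{U_{\rm g}\in\mathrm U(2^k)}\frac{\Vert O\Vert^2}{1.5^k}\ \le\ 12\times4^{\,r/\lfloor L\rfloor}.\ } \tag{9}
$$

We have not optimized the constants. The lower bound also holds when $U_{\rm g}$ is drawn at random, independently of the local layers. It applies to the worst-case variance of every single-shot estimator that is unbiased for all states.

Equation (9) shows that the GHZ rate $1.5^k$ survives up to a constant factor exactly when $r=O(\log k)$, and up to a polynomial factor exactly when $r=O(\log^2k)$. For Clifford unitaries, the corresponding ranges are $r=O(1)$ and $r=O(\log k)$.

The idea behind the lower bound is as follows. Once the fixed outcomes are given, the snapshots range over a subspace of dimension $2^r$. A large $\phi$ requires their marginals on a random half of the qubits to have large average purity. We prove that the maximally mixed state on the subspace retains $r/8$ bits of entropy on a random half, apart from a spectral weight $e^{-\Omega(r/L)}$. Consequently, weak depolarization of $\xi$ suppresses the averaged purity at first order in the noise strength. A change-of-measure argument removes the noise at a cost that is only second order, and balancing the two gives Eq. (9).

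**Extension to Qudits with a Complete Random Layer.** The decoder relies on fixed readouts. On sites of odd prime dimension $d$, non-Clifford contraction wins without any. We now take $r=k$, with qudit Pauli operators and Clifford gates in Eq. (1). Up to factors depending only on $d$, the optimal Clifford shadow norm is $\beta_{\rm Cl}^k$, where

$$
\beta_{\rm Cl}=\frac{(d+1)(d^2-1)}{d^2+d-1}<d. \tag{10}
$$

To improve on it, label a two-qudit basis state by $y_\pm=s\pm t\in\mathbb F_d$, and fix a nonsquare $\nu\in\mathbb F_d$. Define permutations $A|y_+,y_-\rangle=|x_+,x_-\rangle$ and $B|y_+,y_-\rangle=|x'_+,x'_-\rangle$ by

$$
x_\pm=s+t^2\pm t,\qquad x'_\pm=s+\nu(t^2\pm t)+\frac{(1-\nu)^2}{4\nu}. \tag{11}
$$

A matrix unit $|x\rangle\langle x'|$ loses weight under $\mathcal Q$ only at sites where $x$ and $x'$ agree. Suppose the inputs of $A$ and $B$ agree on either site. Agreement of the outputs on either site then requires a square to equal $\nu$ times a square, so both squares must vanish. One input site thus protects both output sites, whereas a single-site shift protects only one.

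Applying Eq. (11) to disjoint pairs gives $\Vert O\Vert^2=O_d(\beta_{\rm q}^k)$, with

$$
\beta_{\rm q}=\frac{(d+1)(d^2-1)}{\sqrt{(d^2+d-1)^2+2(d-2)}}<\beta_{\rm Cl}. \tag{12}
$$

For qutrits, $\beta_{\rm Cl}=32/\sqrt{121}\approx2.909$ and $\beta_{\rm q}=32/\sqrt{123}\approx2.885$. The analogue of the Clifford-optimality conjecture of Ref. [3] is therefore false in every odd prime dimension, already at the level of the exponential base.

**Summary and Outlook.** Table I collects the results. The price of $6/5$ per random readout is a restriction of Clifford circuits. For general unitaries, the optimal cost in the exponent is of order $1/\log(2k/r)$ per readout, and a classical reversible circuit achieves this order.

| Setting | Best Clifford unitary | Best unitary |
|---|---|---|
| Qubits, $1\le r\le k$ | $1.5^k\times1.2^r$ | $1.5^k\,e^{\Theta(r/\log(2k/r))}$ |
| Qubits, $r/k\to\alpha\in(0,1)$ | base $1.5\times1.2^\alpha$ | base strictly between $1.5$ and $1.5\times1.2^\alpha$ |
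| Odd prime $d$, $r=k$ | $\beta_{\rm Cl}^k$ | at most $\beta_{\rm q}^k$ |

*Table I. Shadow norms of size-$k$ strings in the architecture of Eq. (1), with constant prefactors omitted.*

The qubit advantage is asymptotic, since the block used in Eq. (7) already has 127 qubits. It would be useful to find smaller blocks and the sharp constant in the exponent of Eq. (9). Our results do not decide the conjecture of Ref. [3] itself: the gain in Eq. (7) vanishes at $r=k$, and Eq. (11) requires odd $d$.

**References**

[1] H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[2] Y. Wu, C. Wang, J. Yao, H. Zhai, Y.-Z. You, and P. Zhang, *Contractive unitary and classical shadow tomography*, arXiv:2412.01850.

[3] X. Nie, T. Zhang, Y. Wu, and L. Chen, *Exact Clifford optimality for two-sided locally randomized classical shadows*, arXiv:2610.04621.

[4] M. Ippoliti, *Classical shadows based on locally-entangled measurements*, arXiv:2305.10723.

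[5] S. Chen, W. Gong, and Q. Ye, *Optimal tradeoffs for estimating Pauli observables*, arXiv:2404.19105.

[6] K. Bu, D. E. Koh, R. J. Garcia, and A. Jaffe, npj Quantum Inf. **10**, 6 (2024).

[7] A. Bogdanov and E. Mossel, *On extracting common random bits from correlated sources*, arXiv:1007.2315.

[8] M. Ishikawa and M. Wakayama, Linear Multilinear Algebra **39**, 285 (1995).

[9] N. Nisan and D. Zuckerman, J. Comput. Syst. Sci. **52**, 43 (1996); S. Vadhan, J. Cryptology **17**, 43 (2004).

[10] F. Dupuis, O. Fawzi, and S. Wehner, *Entanglement sampling and applications*, arXiv:1305.1316.

[11] E. M. Rains, IEEE Trans. Inf. Theory **45**, 2361 (1999).

[12] A. W. Harrow and A. Montanaro, J. ACM **60**, 3 (2013).

---

# Supplementary Material

## I. Shadow Norm of Size-$k$ Strings

We begin with the standard formula for Pauli-invariant ensembles [6], for any prime local dimension $d$. Pauli strings are taken modulo phases, and $|P|$ is the size of $P$. On each site, $\mathcal Q$ acts as $H\mapsto H-\mathrm{tr}(H)I/d$.

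Let $\sigma=U^\dagger|z\rangle\langle z|U$ be a snapshot, and let $\mathbb E$ average over $U$ and a uniform $z$. Relative to this measure, measuring a state $\rho$ produces snapshots with density

$$
d^k\,\mathrm{tr}(\rho\sigma)=\sum_P\mathrm{tr}(P\rho)\,\overline{\mathrm{tr}(P\sigma)}.
$$

Put $w=\mathbb E|\mathrm{tr}(O\sigma)|^2$. The first layer makes the law of $\sigma$ invariant under Pauli conjugation, so

$$
\mathbb E\big[\overline{\mathrm{tr}(P\sigma)}\,\mathrm{tr}(O\sigma)\big]=w\,\delta_{P,O},\qquad
\mathbb E\big[\overline{\mathrm{tr}(P\sigma)}\,|\mathrm{tr}(O\sigma)|^2\big]=w\,\delta_{P,I}.
$$

Hence $\mathrm{tr}(O\sigma)/w$ is unbiased and has second moment $\Vert O\Vert^2=1/w$ in every state. We set $\Vert O\Vert^2=\infty$ if $w=0$. The first layer also maps $O$ to a uniform size-$k$ string. Since the $(d^2-1)^k$ such strings are orthogonal with squared Hilbert–Schmidt norm $d^k$,

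$$
\Vert O\Vert^2=\Big(\frac{d^2-1}{d}\Big)^k\frac1\phi,\qquad 
\phi=d^{-k}\sum_{|O|=k}\mathbb E\,|\mathrm{tr}(OU_{\rm g}^\dagger\xi U_{\rm g})|^2=\mathbb E\Vert\mathcal Q(U_{\rm g}^\dagger\xi U_{\rm g})\Vert_2^2 . \tag{S1}
$$

For $d=2$ this is Eq. (2).

If $U_{\rm g}$ is random and independent of the layers, $\phi$ is simply averaged, so upper bounds on $\phi$ persist. Changing the estimator does not help either, by the argument of Ref. [3]. Any estimator $o$ that is unbiased for all states satisfies $\mathbb E[o\,\overline{\mathrm{tr}(O\sigma)}]=1$. By Cauchy–Schwarz, its variance in the maximally mixed state is at least $1/w$.

## II. Calculation of the Shadow Norm for the Explicit Unitaries

We first treat the control site and the single-site blocks, then the Hamming block, and finally the two-qudit gate. Throughout,

$$
\kappa=1-\frac1{d(d+1)},
$$

which equals $5/6$ for qubits.

### A. The control site and single-site blocks

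Let $U_{\rm g}^\dagger=\sum_{c\in\mathbb F_d}|c\rangle\langle c|\otimes A_c$, with the control in $R$. Write the control factor of $|\xi\rangle$ as $\sum_c\alpha_c|c\rangle$. The map $\mathcal Q$ fixes $|c\rangle\langle c'|$ for $c\ne c'$ and sends diagonal matrices to diagonal matrices. Discarding the diagonal blocks gives

$$
\phi\ge\sum_{c\ne c'}\mathbb E|\alpha_c\alpha_{c'}|^2\,\phi(A_c,A_{c'})=\frac1{d(d+1)}\sum_{c\ne c'}\phi(A_c,A_{c'}). \tag{S2}
$$

Here we used that $d$ of the $d+1$ stabilizer bases have all $|\alpha_c|^2=1/d$, and the remaining one is the computational basis. Taking adjoints shows $\phi(A,B)=\phi(B,A)$, so Eq. (3) follows. The score is multiplicative because $\mathcal Q$ and the law of $\xi$ factorize over sites.

On one site, for $c\ne c'$,

$$
\phi(X^c,X^{c'})=1-\frac1d\,\mathbb E|\langle\xi|X^{c-c'}|\xi\rangle|^2 .
$$

This is $1$ for a fixed readout and $\kappa$ for a random readout. The choice $A_c=(X^c)^{\otimes(k-1)}$ makes $U_{\rm g}$ a Clifford unitary with

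$$
\phi\ge\frac{d-1}{d+1}\,\kappa^{r-1}. \tag{S3}
$$

This proves the upper bound in Eq. (4) and the attainability of Eq. (10).

### B. The Hamming block

Fix the message $z$, write $v=v(z)$, and let $\bar v$ be its bitwise complement. Let $\xi_y$ be the amplitudes of the syndrome register. Then

$$
A\xi B^\dagger=\sum_{y,y'}\xi_y\overline{\xi_{y'}}\,E_{yy'},\qquad E_{yy'}=|v+e_y\rangle\langle\bar v+e_{y'}| .
$$

The matrix unit $E_{yy'}$ is diagonal exactly on the support of $e_y+e_{y'}$. Therefore $\Vert\mathcal Q(E_{yy'})\Vert_2^2=2^{-|e_y+e_{y'}|}$, where $|\cdot|$ denotes Hamming weight.

We next check that there are no interference terms on average. Matrix units with different sets of diagonal sites remain orthogonal after $\mathcal Q$. The $E_{yy}$ are distinct matrix units fixed by $\mathcal Q$, so they are mutually orthogonal. For $y\ne y'$, the support of $e_y+e_{y'}$ determines the unordered pair $\{y,y'\}$. The only remaining overlap is between $\mathcal Q(E_{yy'})$ and $\mathcal Q(E_{y'y})$, with coefficient $\mathbb E(\xi_y\overline{\xi_{y'}})^2$. This coefficient vanishes, because the phase gate on a qubit where $y$ and $y'$ differ reverses its sign and preserves the law of $\xi$. Thus

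$$
\phi_\ell=\sum_{y,y'}\mathbb E\big[|\xi_y|^2|\xi_{y'}|^2\big]\,2^{-|e_y+e_{y'}|}.
$$

The weights form a product distribution. On each bit, $00$ and $11$ have probability $1/3$ each, and $01$ and $10$ have probability $1/6$ each. The distance $|e_y+e_{y'}|$ is $0$ with probability $(2/3)^\ell$. It is $1$ when exactly one syndrome vanishes, which has probability $2(2^{-\ell}-3^{-\ell})$. Otherwise it is $2$. This proves Eq. (6).

Finally, $\phi_7>1.06\,(5/6)^7$ and $\phi\ge\frac13\phi_7^{\,g}(5/6)^{r-1-7g}$ give Eq. (7).

### C. The two-qudit gate

Let $d$ be an odd prime, and let $j,l\in\{+1,-1\}$ label the two sites. Completing the squares in Eq. (11) gives

$$
x_l-y_j=\Big(t+\frac{l-j}2\Big)^2-\frac{1-lj}2,\qquad 
x'_l-y_j=\nu\Big(t+\frac{\nu l-j}{2\nu}\Big)^2-\frac{1-lj}2 .
$$

Apply $A$ to $y$ and $B$ to $y'$, with difference parameters $t$ and $t'$, and suppose $y_j=y'_j$. Since $\nu$ is a nonsquare,

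$$
x_l(y)=x'_l(y')\iff t=\frac{j-l}2\ \text{ and }\ t'=\frac{j/\nu-l}2 . \tag{S4}
$$

These two values differ because $\nu\neq1$. In particular, $x_l(y)\ne x'_l(y)$ for every $y$ and $l$.

Single-qudit stabilizer states form a 2-design. For any linear map $\mathcal L$ into a Hilbert space, this gives

$$
d(d+1)\,\mathbb E\Vert\mathcal L(\xi)\Vert^2=\Vert\mathcal L(I)\Vert^2+\sum_{a,a'}\Vert\mathcal L(|a\rangle\langle a'|)\Vert^2 .
$$

We apply this identity on both sites to $\mathcal L(H)=\mathcal Q(AHB^\dagger)$. There are three kinds of contribution to $d^2(d+1)^2\phi(A,B)$.

1. *Identity on both sites.* Every matrix unit in $AB^\dagger$ is off-diagonal on both sites. The contribution is $d^2$.

2. *Matrix units on both sites.* Their images under $H\mapsto AHB^\dagger$ form an orthonormal basis. The contribution is the rank of $\mathcal Q$, namely $(d^2-1)^2$.

3. *Identity on site $j$ only.* There are $d^2$ operators $G=A(I_j\otimes|a\rangle\langle a'|)B^\dagger$, each a sum of $d$ distinct matrix units. They satisfy $\Vert\mathcal Q(G)\Vert_2^2\ge d-\frac1d\sum_l\Vert\mathrm{tr}_lG\Vert_2^2$. For each $l$, Eq. (S4) shows that exactly $d$ matrix units in total survive $\mathrm{tr}_l$, one for each value of $y_j$. These have different values of $a=y_j-2jt$, so they belong to different operators $G$. Hence $\sum_G\Vert\mathrm{tr}_lG\Vert_2^2=d$, and each $j$ contributes at least $d^3-2$.

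Adding the contributions,

$$
d^2(d+1)^2\phi(A,B)\ge d^2+(d^2-1)^2+2(d^3-2)=(d^2+d-1)^2+2(d-2).
$$

Use $\lfloor(k-1)/2\rfloor$ copies of this block, and the block $(I,X)$ on any leftover site. In Eq. (S2), take the tensor product of the $A$'s for $c=0$ and that of the $B$'s for every $c\ne0$. The control and the leftover site cost a factor depending only on $d$, so Eq. (S1) gives Eq. (12).

## III. Lower Bounds on the Shadow Norm

We first bound Clifford unitaries in every prime dimension. We then prove a sampling inequality and use it to bound arbitrary qubit unitaries.

### A. Clifford unitaries

We show that $\phi\le\kappa^r$. For $d=2$ and $r=k$, this is the support-counting step of Ref. [3], whose method we follow.

For a Pauli string $P$, averaging site by site gives

$$
\mathbb E|\mathrm{tr}(P\xi)|^2=(d+1)^{-r}\sum_{S\subseteq R}d^{|S|}\,\mathbf 1[P\text{ is trivial on }S\text{ and diagonal outside }R].
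$$

Let $N_S$ count the size-$k$ strings $O$ for which $U_{\rm g}OU_{\rm g}^\dagger$ satisfies this condition. Equation (S1) becomes

$$
d^k\phi=(d+1)^{-r}\sum_{S\subseteq R}d^{|S|}N_S. \tag{S5}
$$

Write $m=|S|$. Clifford conjugation acts on Pauli labels $p\in\mathbb F_d^{2k}$ by a matrix that preserves the standard symplectic form $\Omega$. The condition reads $Kp=0$, where $K$ consists of $2m+k-r$ rows of that matrix and has full row rank. Let $K_S$ consist of the $2m$ rows belonging to $S$. Then $K_S\Omega K_S^{\mathsf t}$ is the standard symplectic form on $m$ sites, so its Pfaffian is nonzero.

The minor summation formula [8], valid over any commutative ring, states that

$$
\mathrm{Pf}(K_S\Omega K_S^{\mathsf t})=\sum_{|J|=2m}\mathrm{Pf}(\Omega_{J,J})\det (K_S)_J,
$$

where $J$ runs over sets of columns. Here $\mathrm{Pf}(\Omega_{J,J})=0$ unless $J$ consists of both columns of $m$ sites. Some $m$ sites therefore have $2m$ linearly independent columns in $K_S$, and hence in $K$.

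Extend these columns to a column basis of $K$. Suppose $m+e$ sites contribute both of their columns to this basis, where $e\ge0$. Then $k-r-2e$ sites contribute one column and $r-m+e$ contribute none. A solution of $Kp=0$ is determined by its coordinates outside the basis. A size-$k$ solution has a nonzero label on every site, so

$$
N_S\le d^{\,k-r-2e}(d^2-1)^{r-m+e}\le d^{\,k-r}(d^2-1)^{r-m}.
$$

Substitution into Eq. (S5) gives $\phi\le[(d^2+d-1)/(d(d+1))]^r=\kappa^r$. Together with Eq. (S3), this proves Eqs. (4) and (10).

### B. Sampling a state of low entropy

From now on $d=2$. Let $T$ be a uniformly random subset of the $k$ qubits, and let $H_T$ denote the partial trace of an operator $H$ over the complement of $T$.

**Lemma.** *Let $1\le r\le k$, and let $\rho$ be a $k$-qubit state with $\rho\le2^{-r}I$. For each $T$, let $\Pi_T$ be a projector on the Hilbert space of $T$, of rank at most $2^{r/8}$. Then*

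$$
\mathbb E_T\,\mathrm{tr}(\rho_T\Pi_T)\le2^{-r/(128L)}. \tag{S6}
$$

This is a quantum counterpart of classical min-entropy sampling [9]. A fully quantum sampling theorem based on collision entropy was proved in Ref. [10]. Here we need to retain $\Omega(r)$ bits even when $r/k\to0$. The averaged purity cannot certify this, because it is $e^{-O(r/L)}$ for the uniform mixture over syndromes in our Hamming blocks. We use analytic continuation instead.

*Proof.* Extend each $\Pi_T$ by the identity, and put $M=\mathbb E_T\Pi_T$. Encode a pair of subsets $(T_1,T_2)$ by its membership labels $a\in(\mathbb F_2^2)^k$, and a second pair $(T_3,T_4)$ by $a'$. Set $F(a)=\Pi_{T_1}\Pi_{T_2}\rho^{1/2}$. For complex $\zeta$, define the polynomial

$$
p(\zeta)=\sum_{a,a'}\mathrm{tr}\big[F(a)^\dagger F(a')\big]\prod_{i=1}^k\omega_\zeta(a_i,a'_i),\qquad 
\omega_\zeta(b,b')=\frac{1-\zeta}{16}+\frac\zeta4\,\delta_{b,b'} .
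$$

In terms of the characters of $\mathbb F_2^2$, we have $\omega_\zeta(b,b')=\frac1{16}[1+\zeta\sum_{\chi\ne1}\chi(b)\chi(b')]$. Therefore

$$
p(\zeta)=\sum_\chi\zeta^{|\chi|}\,\big\Vert\mathbb E_a[\chi(a)F(a)]\big\Vert_2^2,
$$

where $\chi$ now runs over product characters and $|\chi|$ counts their nontrivial factors. The coefficients are nonnegative, and by Parseval's identity they sum to $\mathbb E_a\Vert F(a)\Vert_2^2\le1$. Also $\mathbb E_aF(a)=M^2\rho^{1/2}$. With Jensen's inequality, we obtain

$$
|p(\zeta)|\le1\quad\text{for }|\zeta|\le1,\qquad p(0)=\mathrm{tr}(\rho M^4)\ge(\mathrm{tr}\,\rho M)^4. \tag{S7}
$$

We next show that $p$ is small near $\zeta=-1/3$, where the weights force the four subsets to cover every qubit. For operators $G,G'$ on possibly overlapping sets of qubits, $\Vert GG'\Vert_2\le\Vert G\Vert_2\Vert G'\Vert_2$. Here each norm on the right is taken on that operator's own set, and the norm on the left is taken on the union. To see this, expand both operators in matrix units outside the overlap, and apply ordinary submultiplicativity to each pair of blocks.

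Each $\Pi_T$ has norm at most $2^{r/16}$ on $T$, and $\Vert\rho\Vert_2\le2^{-r/2}$. If $u$ qubits lie in none of the four subsets, Cauchy–Schwarz gives

$$
\big|\mathrm{tr}[F(a)^\dagger F(a')]\big|=\big|\mathrm{tr}(\rho\,\Pi_{T_2}\Pi_{T_1}\Pi_{T_3}\Pi_{T_4})\big|\le2^{-r/4}\,2^{u/2}.
$$

Suppose $|\zeta+1/3|\le\eta$. The twelve off-diagonal values of $\omega_\zeta$ have total modulus at most $1+3\eta/4$, and each diagonal value has modulus at most $3\eta/16$. An uncovered qubit corresponds to the diagonal entry $a_i=a'_i=00$. Hence

$$
|p(\zeta)|\le2^{-r/4}\Big[1+\frac{3\eta}4+\frac{3\eta}{16}\big(3+\sqrt2\big)\Big]^k\le2^{-r/4}e^{2k\eta}.
$$

For $\eta=r/(24k)$, this is at most $2^{-r/8}$.

Hadamard's three-circles theorem states that the logarithm of the maximum modulus on a circle is a convex function of the logarithm of its radius. Apply it with center $-1/3$ and radii $\eta<1/3<2/3$. The outer circle lies in the closed unit disk, and the middle circle passes through $0$. Thus

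$$
p(0)\le\big(2^{-r/8}\big)^{\theta},\qquad\theta=\frac{\ln2}{\ln(2/(3\eta))}=\frac1{L+3}\ge\frac1{4L}.
$$

Taking the fourth root and using Eq. (S7) proves the lemma. ∎

### C. Arbitrary unitaries

Fix the computational basis state $|z\rangle$ on the fixed readouts, and let $V=U_{\rm g}^\dagger(\,\cdot\otimes|z\rangle)$ be the resulting isometry from $r$ to $k$ qubits. In this subsection $\xi$ is the random product stabilizer state on $r$ qubits, and $\psi=V\xi V^\dagger$. It suffices to bound $\mathbb E\Vert\mathcal Q(\psi)\Vert_2^2$ for every isometry $V$.

For Hermitian $r$-qubit Pauli strings $P$, define $f(P)=2^{-r}VPV^\dagger$. Put $\rho=f(I)=\mathbb E\psi$, so that $\rho\le2^{-r}I$. We have

$$
\psi=\sum_P\mathrm{tr}(P\xi)f(P),\qquad\mathbb E[\mathrm{tr}(P\xi)\,\mathrm{tr}(P'\xi)]=3^{-|P|}\delta_{P,P'}. \tag{S8}
$$

For $0\le\delta\le1$, introduce

$$
\Phi_\delta=\sum_P\Big(\frac{1-\delta}3\Big)^{|P|}\,2^{-k}\sum_{|O|=k}\mathrm{tr}[f(P)Of(P)O].
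$$

Since $\psi$ is pure, $\mathrm{tr}(\psi O\psi O)=(\mathrm{tr}\,O\psi)^2$. Equation (S8) then gives $\Phi_0=\mathbb E\Vert\mathcal Q(\psi)\Vert_2^2$, the quantity to be bounded.

*Step 1: comparing $\Phi_0$ with $\Phi_\delta$.* Expanding $V^\dagger OV$ in $r$-qubit Pauli strings $E$ gives

$$
2^{-k}\sum_{|O|=k}\mathrm{tr}[f(P)Of(P)O]=4^{-r}\sum_E\epsilon(P,E)\,q(E),\qquad q(E)=2^{-r}\Vert\mathcal Q(VEV^\dagger)\Vert_2^2 .
$$

Here $\epsilon(P,E)=\pm1$ according as $P$ and $E$ commute or anticommute, and $0\le q(E)\le1$. Summing over $P$ site by site yields $\Phi_\delta=\sum_E\mu_\delta(E)q(E)$. The product distribution $\mu_\delta$ assigns probability $(2-\delta)/4$ to $I$ and $(2+\delta)/12$ to each of $X,Y,Z$. By Cauchy–Schwarz and $q^2\le q$,

$$
\Phi_0^2\le\Phi_\delta\sum_E\frac{\mu_0(E)^2}{\mu_\delta(E)}=\Phi_\delta\Big(\frac4{4-\delta^2}\Big)^r\le\Phi_\delta\,e^{\delta^2r/3}. \tag{S9}
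$$

*Step 2: passing to subsystem purities.* On one qubit,

$$
XHX+YHY+ZHZ=\mathrm{tr}(H)I+YH^{\mathsf t}Y .
$$

This is the state-inversion identity familiar from quantum weight enumerators [11]. Applying it on every site gives, for Hermitian $H$,

$$
2^{-k}\sum_{|O|=k}\mathrm{tr}(HOHO)=\mathbb E_T\,\mathrm{tr}\big(H_T\,Y^{\otimes |T|}H_T^{\mathsf t}\,Y^{\otimes |T|}\big)\le\mathbb E_T\Vert H_T\Vert_2^2 .
$$

For a state, the last expression is the acceptance probability of the product test [12]. Using $1-\delta\le e^{-\delta}$, we obtain

$$
\Phi_\delta\le\mathbb E_T\sum_P\big(e^{-\delta}/3\big)^{|P|}\,\Vert f(P)_T\Vert_2^2 . \tag{S10}
$$

*Step 3: splitting the spectrum.* Let $\Pi_T$ project onto the eigenvalues of $\rho_T$ above $2^{-r/8}$. Its rank is at most $2^{r/8}$. With $\bar\Pi_T=I-\Pi_T$, split each marginal into

$$
H_T^{\rm lo}=\bar\Pi_TH_T\bar\Pi_T,\qquad H_T^{\rm hi}=H_T-H_T^{\rm lo}.
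$$

These parts are linear in $H$ and orthogonal, so their contributions to Eq. (S10) add.

For the high part, we use $e^{-\delta}\le1$ and Eq. (S8):

$$
\sum_P3^{-|P|}\Vert f(P)^{\rm hi}_T\Vert_2^2=\mathbb E\Vert\psi_T^{\rm hi}\Vert_2^2\le2\,\mathbb E\,\mathrm{tr}(\Pi_T\psi_T^2)\le2\,\mathrm{tr}(\Pi_T\rho_T).
$$

By the lemma, its average over $T$ is at most $2\times2^{-r/(128L)}$.

For the low part, fix $T$ and define, for $\lambda\ge0$,

$$
h(\lambda)=\sum_P\big(e^{-\lambda}/3\big)^{|P|}\,\Vert f(P)_T^{\rm lo}\Vert_2^2 .
$$

Equation (S8) gives $h(0)=\mathbb E\Vert\psi_T^{\rm lo}\Vert_2^2\le1$. Because $-\rho_T\le f(P)_T\le\rho_T$, the operator norm of $f(P)_T^{\rm lo}$ is at most $2^{-r/8}$. Its trace norm is at most $\Vert f(P)\Vert_1=1$. Its squared Hilbert–Schmidt norm is therefore at most $2^{-r/8}$, and

$$
h(4)\le(1+e^{-4})^r\,2^{-r/8}\le e^{-r/16}.
$$

Hölder's inequality now gives $h(\delta)\le h(0)^{1-\delta/4}h(4)^{\delta/4}\le e^{-\delta r/64}$. Combining the two parts,

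$$
\Phi_\delta\le e^{-\delta r/64}+2\times2^{-r/(128L)}. \tag{S11}
$$

*Step 4: choosing $\delta$.* Set $\delta=1/(50L)$. Equation (S11) gives $\Phi_\delta\le3e^{-r/(3200L)}$. Since $L\ge1$, Eq. (S9) yields

$$
\Phi_0^2\le3\exp\Big(-\frac r{3200L}+\frac r{7500L^2}\Big)\le3\,e^{-r/(6000L)}.
$$

This holds for every $z$. Taking square roots and averaging over $z$ gives $\phi\le2e^{-r/(12000L)}$ for every $U_{\rm g}$, which is the lower bound in Eq. (9). ∎
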